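\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bR}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\re}{\operatorname{Re}}
\def\<{\langle} \def\>{\rangle}

\title{Global boundary null-controllability for hinged extensible beams and plates with classical structural damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega\subset\bR^N$ be a smooth, bounded, connected domain, let $\Gamma$ be a nonempty open part of its boundary, and let $T>0$. We consider the Berger plate, which for $N=1$ is the extensible beam,
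$$
u_{tt}+\Delta^2u-\rho\Delta u_t-\Big(\beta+\kappa\int_\Omega|\nabla u|^2\Big)\Delta u=0,\qquad u|_{\pa\Omega}=f,\quad \Delta u|_{\pa\Omega}=0,
$$
with $\rho>0$, $\kappa>0$, $\beta\in\bR$ and a single control $f$ supported in $\Gamma$. For the linear beam, $\beta=\kappa=0$, Avdonin and Edward found that controllability fails for a dense set of $\rho>2$, and that other values of $\rho$ require a positive minimal time. We show that the nonlinearity removes both obstructions. For every $\rho>0$, every initial state in $H^1_0\times H^{-1}$, however large, can be brought to rest in time $T$ by a $C^\infty$ control.

For $N\ge2$ we also determine the set reachable by smooth, compactly supported controls. In particular, the plate is then globally exactly controllable in any time to every uncontrolled trajectory, including every buckled equilibrium.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\bR^N$, $N\geq1$, be a bounded, connected open set with $C^\infty$ boundary, and let $\Gamma\subset\pa\Omega$ be nonempty and relatively open. We write $A=-\Delta$, with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and denote its eigenvalues and real orthonormal eigenfunctions by $\la_j,\varphi_j$. For real $p$, the space $X^p$ has norm $\|v\|_p=\|A^{p/2}v\|_{L^2}$. Our state space is $\cH=X^1\times X^{-1}$, with norm $|\cdot|$. It contains all states of finite energy.

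The subject of this paper is the equation
\begin{equation}\label{plate}
u_{tt}+\Delta^2u-\rho\Delta u_t-\tau(t)\Delta u=0,\qquad x\in\Omega,\ t>0,
\end{equation}
where $\rho>0$ and the tension is
\begin{equation}\label{tension}
\tau(t)=\beta+\kappa\int_\Omega|\nabla u(x,t)|^2dx,\qquad \beta\in\bR,\ \kappa>0.
\end{equation}
The edge is hinged, and the only control is its displacement along $\Gamma$:
\begin{equation}\label{bc}
u=f,\quad \Delta u=0\ \mbox{ on }\pa\Omega,\qquad (u,u_t)|_{t=0}=V^0 .
\end{equation}

The term $-\rho\Delta u_t$ is the structural damping of Chen and Russell \cite{CR}. The law \eqref{tension} expresses that a deflected structure is also stretched. It is due to Woinowsky-Krieger \cite{WK} for beams and to Berger \cite{Be} for plates. The constant $\beta$ is a prestress. If $\beta<-\la_1$ there are nonzero (buckled) equilibria, each of which is an eigenfunction of $A$.

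Our starting point is the work of Avdonin and Edward \cite{AE1} on the case $\Omega=(0,\pi)$, $\Gamma=\{\pi\}$, $\beta=\kappa=0$. They obtain null controllability in any time for $\rho\le2$ and for almost every $\rho>2$. However, if $\rho=r+1/r$ with $r>1$ rational, then the two families of decay rates $rn^2$ and $n^2/r$ have infinitely many common elements, and even approximate controllability fails. For suitable irrational $r$ there is a positive minimal control time. Thus the controllability of an overdamped beam depends on arithmetic properties of a material constant. We ask whether this remains so when stretching is taken into account, and we show that it does not.

\subsection{Main Results}

For a time interval $I$, let $\cU(I)$ be the set of real $C^\infty$ functions on $\pa\Omega\times\bR$ with compact support in $\Gamma\times\operatorname{int}I$. Let $D$ denote harmonic extension from $\pa\Omega$ to $\Omega$. As in \cite{AE1}, a solution of \eqref{plate}, \eqref{bc} means a function $u=Df+v$, where $v$ is a mild solution of
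$$v_{tt}+\rho Av_t+A^2v+\tau Av=-Df_{tt}.$$
We also set
$$
\cE=\bigcup_{s>0}e^{-sA}\cH .
$$

\begin{prop}\label{wp}
Let $T>0$, $V^0\in\cH$ and $f\in\cU(0,T)$. Then \eqref{plate}--\eqref{bc} has a unique solution $u=Df+v$ with $(v,v_t)\in C([0,T];\cH)$. Its final state $(u,u_t)(T)$ belongs to $\cE$.
\end{prop}

\begin{thm}\label{null}
Let $N\geq1$, $\rho>0$, $\kappa>0$, $\beta\in\bR$ and $T>0$.

\medskip
A) For every $V^0\in\cH$ there exists $f\in\cU(0,T)$ such that the solution of \eqref{plate}--\eqref{bc} satisfies
$$u(\cdot,T)=u_t(\cdot,T)=0.$$

B) For every $V^0\in\cH$, the final states obtained with $f\in\cU(0,T)$ are dense in $\cH$.

\medskip
C) Let $l\in\mathbb N$ and $\eta>0$. If $|V^0|$ is sufficiently small, the control in part A can be chosen with
$$\|f\|_{C^l}\le|V^0|^{1/3-\eta}.$$

D) Let $\Omega=(0,\pi)$, $\Gamma=\{\pi\}$, $\beta=0$, and $\rho=r+1/r$ with $r>1$ rational. There are $V^*\in\cH$ and $c>0$ such that, for small $\ep>0$, every null control $f\in\cU(0,T)$ for $\ep V^*$ satisfies $\|f\|_{C^2}\ge c\ep^{1/3}$.
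\end{thm}

In part A there is no condition on the damping, the time, the size of the data, or the position of $\Gamma$. Part D shows that the exponent $1/3$ in part C cannot in general be increased. For plates we can identify the whole reachable set.

\begin{thm}\label{reach}
Let $N\ge2$, $\rho>0$, $\kappa>0$, $\beta\in\bR$ and $T>0$. For every $V^0\in\cH$, the set of final states of \eqref{plate}--\eqref{bc} obtained with $f\in\cU(0,T)$ is exactly $\cE$.
\end{thm}

By Proposition \ref{wp}, the set $\cE$ contains the final state of every uncontrolled solution. Hence Theorem \ref{reach} includes global exact controllability to trajectories. For example, a plate can be moved exactly from one buckled position to another in an arbitrarily short time.

The proof also shows that an arbitrarily small, prescribed load makes the linear equation controllable.

\begin{thm}\label{lin}
Let $N\ge1$, $\rho>0$, $\beta\in\bR$, $T>0$, $l\in\mathbb N$ and $\eta>0$. There is a nonnegative $\theta\in C_c^\infty(0,T)$ with $\|\theta\|_{C^l}\le\eta$ and with the following property. For the linear system \eqref{plate}, \eqref{bc} with $\tau=\beta+\theta(t)$, every $V^0\in\cH$ can be steered to zero at time $T$ by some $f\in\cU(0,T)$.
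\end{thm}

The proofs do not use the moment method. They rest on three observations.

First, a rapidly oscillating control creates a boundary layer which is small in $L^2$ but not in $H^1$. Through \eqref{tension}, such a layer adds an essentially arbitrary nonnegative function to the tension.

Second, a large tension makes any given finite set of modes underdamped, and these can then be steered by resonance. If the tension is raised and lowered suitably, the resulting motion needs less stretching than the tension we have prescribed, so a layer can supply the difference. This gives Theorem \ref{null}B.

Third, \eqref{plate} can be written $u_{tt}-\rho\Delta u_t+\Delta(\Delta u-\tau u)=0$, and the boundary value of $\Delta u-\tau u$ is $-\tau f$. If $\tau$ and $f$ oscillate in phase, then $f$ averages to zero while $-\tau f$ averages to any function we choose. This average acts as a bending moment, that is, as a \emph{second} boundary control. With two controls there is no arithmetic obstruction. The averaging is only approximate, but it reduces an error $\ep$ to $\ep^{1+c}$ in a very short time, so it can be iterated.

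The next subsection reviews related work. Section 2.1 contains the proof of Proposition \ref{wp} and a stability estimate. Boundary layers are constructed in Section 2.2, and Theorem \ref{null}B is proved in Section 2.3. Section 2.4 carries out one step of the iteration, and Section 2.5 completes the proofs of the theorems. An auxiliary result on the linear plate with two controls is placed in Section 2.6.

\subsection{Discussion}

For the linear equation with one boundary control, the results known to us rely on separation of variables. Hansen \cite{H}, Seidman, Avdonin and Ivanov \cite{SAI}, and Miller \cite{Mi} treat $\rho<2$ in product geometries. Displacement control was studied in \cite{AE1} for beams, and in \cite{AE2} for $\rho<2$ on domains $(0,\pi)\times M$. Edward and Simpore \cite{ES} consider coupled beams with $\rho\le2$. For $\rho>2$ the equation factors into two heat equations with different diffusion coefficients. Minimal times for such systems were computed in \cite{ABGT}; see \cite{BO} for product domains. Our theorems make no assertion about the linear plate with constant tension.

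For the undamped Berger equation with interior control, C\^{\i}ndea and Tucsnak \cite{CT} proved local exact controllability whenever the linear plate is exactly controllable. Semiglobal results for undamped nonlinear plates, again with interior control, appear in \cite{ET} and \cite{Lo}. These works start from a controllable linear equation. We know of no earlier result for \eqref{plate}--\eqref{tension} covering large data in small time, or covering a case where the linearization is not controllable.

Several of our tools come from elsewhere. The use of a nonlinearity to recover lost directions goes back to Coron's return method and to power series expansions, see \cite{Co}. Parabolic examples with infinitely many lost directions are given in \cite{CGR} and \cite{BM}. Agrachev and Sarychev \cite{AS} used fast oscillations to generate new control directions. Taking the square root of a deficit as the amplitude of an oscillation is Nash's device \cite{Na}. The axial load of a beam was used as a control in \cite{BMS}, and Section 2.3 uses the classical adiabatic invariant of an oscillator. Finally, alternating control with dissipation on shrinking intervals is the strategy of Lebeau and Robbiano \cite{LR}. Their spectral inequality, recalled in Section 2.6, is the only result from control theory that we quote.

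\section{Materials and Methods}

Replacing $u$ by $\sqrt\kappa\,u$, we assume $\kappa=1$. We write $\|\cdot\|$ and $\<\cdot,\cdot\>$ for the norm and inner product of $L^2(\Omega)$, and $\Pi_\mu$ for the projection onto the modes with $\la_j\le\mu$. Primes are time derivatives, and $V,W,Y$ denote the states $(v,v')$, $(w,w')$, $(y,y')$. For a real function $\tau(t)$, put
$$
L_\tau=\pa_t^2+\rho A\pa_t+A^2+\tau(t)A,
$$
so that $L_0$ is the operator without tension. Harmonic functions are orthogonal to $H^1_0$ in the Dirichlet form. Hence our system is
\begin{equation}\label{abs}
L_\tau v=-Df'',\qquad \tau=\beta+\|\nabla(Df+v)\|^2=\beta+\|\nabla Df\|^2+\|v\|_1^2 .
\end{equation}

\subsection{Well-posedness and approximate solutions}

Suppose $L_\tau v=F$. Let $v_j,F_j$ be the Fourier coefficients and set ${\bf v}_j=(\la_jv_j,v_j')$. Then $|V|^2=\sum\la_j^{-1}|{\bf v}_j|^2$, and
$$
{\bf v}_j'=\la_jM{\bf v}_j+(0,F_j-\tau\la_jv_j),\qquad M=\begin{pmatrix}0&1\\-1&-\rho\end{pmatrix}.
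$$
The eigenvalues of $M$ have negative real parts. For $F=0$ and $t_1\le t_2$, Gronwall's inequality gives
\begin{align}
|{\bf v}_j(t_2)|&\le C\exp\Big(-c\la_j(t_2-t_1)+C\int_{t_1}^{t_2}|\tau|\Big)|{\bf v}_j(t_1)|,\label{fwd}\\
|{\bf v}_j(t_1)|&\le \exp\Big(\rho\la_j(t_2-t_1)+\int_{t_1}^{t_2}|\tau|\Big)|{\bf v}_j(t_2)|.\label{bwd}
\end{align}

\noindent{\bf Proof of Proposition \ref{wp}.}
The term $\tau Av$ in \eqref{abs} maps $X^1$ to $X^{-1}$ and is Lipschitz on bounded sets. So there is a unique maximal solution in $\cH$. By \eqref{fwd} and Duhamel's formula, $V$ is continuous with values in $X^3\times X^1$ for $t>0$. The energy $\mathsf E=\frac12\|v'\|^2+\frac12\|Av\|^2+\frac14\|v\|_1^4$ then satisfies
$$
\mathsf E'=-\rho\|v'\|_1^2-(\beta+\|\nabla Df\|^2)\<Av,v'\>-\<Df'',v'\>\le C(1+\mathsf E),
$$
so the solution is global. Since $f$ vanishes near $T$, \eqref{fwd} gives $V(T)\in\cE$. $\Box$

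\medskip
We will measure a residual by its effect on the state. Let $I$ be a compact interval and $E\in C(I;X^{-2})$. Solve $L_0w=E$ with zero initial data, and put
$$[E]=\sup_I|W|.$$

\begin{lem}\label{stab}
The following hold, with constants that are uniform when the length of $I$ is bounded.

A) For real $\xi\neq0$,
\begin{equation}\label{res}
[E]\le C\int_I\|E\|_{-1},\qquad [E]\le C\sup_I\|E\|_{-2},\qquad
[e^{i\xi t}E]\le\frac{C}{|\xi|^{1/2}}\sup_I\big(\|E\|_{-2}+\|E'\|_{-2}\big).
\end{equation}

B) Let $f\in\cU(I)$ and $\tilde V\in C(I;\cH)$. Define the tension and the residual of $\tilde v$ by
$$
\tilde\tau=\beta+\|\nabla(Df+\tilde v)\|^2,\qquad E=L_{\tilde\tau}\tilde v+Df'',
$$
and suppose $E\in C(I;X^{-2})$. Let $v$ solve \eqref{abs} with the same initial state as $\tilde v$. If $[E]\le c$, then $\sup_I|V-\tilde V|\le C[E]$. The constants $c,C>0$ depend on $f$ and $\tilde v$ only through an upper bound for $\tilde\tau$.
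\end{lem}

\noindent Proof: By \eqref{fwd}, the free evolution of $(0,E)$ over a time $t$ has norm at most $C\|E\|_{-1}$, and also at most $Ct^{-1/2}\|E\|_{-2}$. This gives the first two bounds. For the third, integrate by parts once in Duhamel's formula, using
$$|(i\xi-\la_jM)^{-1}|\le C(|\xi|+\la_j)^{-1}\le C|\xi|^{-1/2}\la_j^{-1/2}.$$
For part B, we have $L_0(v-\tilde v)=-(\tau Av-\tilde\tau A\tilde v)-E$. As long as $\|v-\tilde v\|_1\le1$, the term in parentheses is bounded in $X^{-1}$ by $C\|v-\tilde v\|_1$. Gronwall's inequality and continuity finish the proof. $\Box$

\medskip
By \eqref{fwd}, the first two bounds in \eqref{res} remain true if $L_0$ is replaced by $L_\tau$ with $\tau$ bounded.

\subsection{Boundary layers}

For $\om\ge1$ define
$$
P_\om=A^2+i\rho\om A-\om^2,\qquad D_\om=(1+\om^2P_\om^{-1})D .
$$
The function $D_\om h$ has boundary value $h$. Since $\rho>0$, we have $|\la^2+i\rho\om\la-\om^2|\ge c(\la+\om)^2$ for $\la>0$. Therefore
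\begin{equation}\label{P}
\|P_\om^{-1}F\|_p\le C\om^{p/2-2}\|F\|,\qquad 0\le p\le4,
\end{equation}
and the symbol of $1+\om^2P_\om^{-1}$ is bounded by $C\la/(\la+\om)\le C(\la/\om)^{1/8}$. As $H^1(\Omega)\subset H^{1/4}(\Omega)=X^{1/4}$, it follows that
\begin{equation}\label{Dom}
\|D_\om h\|\le C\om^{-1/8}\|h\|_{C^1},\qquad\|\nabla D_\om h\|\le C\om^{1/2}\|h\|_{C^1}.
\end{equation}

Let $K(t)$ be a smooth family of real bounded operators from $X^2$ to $X^0$ on a compact interval, and let $\cL=L_0+K$. We say that a smooth function $F(t)$, with values in a given normed space, has \emph{size $B$ and rate $\Lambda$} if the norm of $\pa_t^kF$ is at most $C_kB\Lambda^k$ for all $k\ge0$. In the next lemma all rates equal $\Lambda$. Each constant in its conclusions is a fixed multiple of the largest of finitely many $C_k$, and the multiple is independent of $\om,\Lambda,B$.

\begin{lem}\label{wkb}
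Fix $n\ge1$, and let $1\le\Lambda\le\om^{1/2}$.

A) Let $F$ have size $B$ in $X^0$. There is a smooth $X^4$-valued function $Z$ such that
$$
\|\cL(e^{i\om t}Z)-e^{i\om t}F\|\le CB\om^{-n/2},
$$
and $Z-P_\om^{-1}F$ has size $B\om^{(p-5)/2}$ in $X^p$ for $p=0,1$. In particular $\|Z\|_1\le CB\om^{-3/2}$.

B) Let $b$ be real and of size $B$ in $C^1(\pa\Omega)$, and let $f=b\cos\om t$. There is a real $w$ such that
$$
\|\cL w+Df''\|\le CB\om^{2-n/2},\qquad Df+w=\re(e^{i\om t}U),
$$
where $U-D_\om b$ has size $B\om^{(p-1)/2}$ in $X^p$ for $p=0,1$. In particular, $U$ has size $B\om^{-1/8}$ and $\nabla U$ has size $B\om^{1/2}$ in $L^2$.

The maps $F\mapsto Z$ and $b\mapsto w$ are linear and do not enlarge supports in time.
\end{lem}

\noindent Proof: Put $Q=-\big((2i\om+\rho A)\pa_t+\pa_t^2+K\big)P_\om^{-1}$. Then
$$\cL(e^{i\om t}P_\om^{-1}G)=e^{i\om t}(1-Q)G.$$
By \eqref{P}, the operator $Q$ multiplies sizes in $X^0$ by $\Lambda/\om\le\om^{-1/2}$. The choice $Z=P_\om^{-1}\sum_{k=0}^{n-1}Q^kF$ leaves the error $-e^{i\om t}Q^nF$, and part A follows.

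For part B, apply part A to $F=-(i\om+\pa_t)^2Db$, which differs from $\om^2Db$ by a function of size $B\om^{3/2}$. Take $w=\re(e^{i\om t}Z)$ and $U=Db+Z$, and use \eqref{P} and \eqref{Dom}. $\Box$

\medskip
We now normalize a layer so that it produces a given tension. Let $h\in C_c^\infty(\Gamma)$ be real, with $\|h\|_{L^2(\pa\Omega)}=1$ and $\|h\|_{C^1}\le H$. Put $\cN=\|\nabla D_\om h\|/\sqrt2$. The trace inequality gives
$$1\le C\|D_\om h\|\big(\|D_\om h\|+\|\nabla D_\om h\|\big).$$
By \eqref{Dom}, we get $\cN\ge c\,\om^{1/8}/H$ whenever $H\om^{-1/8}$ is small.

Let $\tau$ be smooth, and let $a(t)$ be real, of size $B$ and rate $\Lambda\le\om^{1/2}$. Apply Lemma \ref{wkb}B with $K=\tau A$ and $b=ah/\cN$. Denote the resulting functions by $f[a]$ and $w[a]$, and put $u[a]=Df[a]+w[a]$. They are linear in $a$, and
\begin{gather}
\|L_\tau w[a]+Df[a]''\|\le CH^2B\om^{2-n/2},\label{lay1}\\
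\|Df[a]\|+\|w[a]\|+\|\nabla u[a]-a\Phi\|\le CH^2B\om^{-1/8}.\label{lay2}
\end{gather}
Here $\Phi(t)=\cN^{-1}\re(e^{i\om t}\nabla D_\om h)$, so that
\begin{equation}\label{m}
\|\Phi(t)\|^2=m(t):=1+\re(\zeta e^{2i\om t}),\qquad|\zeta|\le1,
\end{equation}
with $\zeta$ independent of $t$. Since $K$ commutes with $A$, the condition $\Pi_\mu Dh=0$ implies $\Pi_\mu w[a]=0$.

\subsection{Large tension and approximate controllability}

We first treat the tension as a free control, subject only to an inequality.

\begin{prop}\label{big}
Let $V^0,V^1\in\cH$, $T>0$ and $\eta>0$. There exist $\tau\in C^\infty([0,T])$ and $f\in\cU(0,T)$ such that the solution of $L_\tau v=-Df''$, $V(0)=V^0$, satisfies $|V(T)-V^1|<\eta$ and
\begin{equation}\label{sub}
\beta+\|\nabla(Df+v)\|^2<\tau\quad\mbox{on }[0,T].
\end{equation}
\end{prop}

\noindent Proof: By density, we may assume that $V^1$ has finitely many modes. Fix a smooth $\psi:[0,T]\to[0,1]$ with $\psi(0)=\psi(T)=1$, which vanishes on the middle third of $[0,T]$ and is monotone on each of the other two thirds. For small $s_0>0$ and $R\ge1/s_0$, set
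$$
s=R^{-1}+s_0\psi,\qquad\tau=s^{-2}\ge(2s_0)^{-2},\qquad k_j=(\la_j^2+\tau\la_j)^{1/2}.
$$
Define the action $\cI(v)=\sum_jI_j$, where $I_j=k_jv_j^2+(v_j')^2/k_j$. We have $k_j\ge\la_j$ at all times, and $k_j\le C\la_j/s_0$ at the endpoints. Hence
\begin{equation}\label{act}
\|v\|_1^2\le\cI(v)\ \mbox{ on }[0,T],\qquad cs_0|V|^2\le\cI(v)\le Cs_0^{-1}|V|^2\ \mbox{ at }t=0,T .
\end{equation}

\emph{Step 1: the action of a free solution.} Let $L_\tau v=0$. Put $q_j=1/k_j=\la_j^{-1}G(\sqrt{\la_j}\,s)$, where $G(x)=x/\sqrt{1+x^2}$. The first two derivatives of $G$ are bounded, $G$ is increasing, and $0\le G\le1$. So for small $s_0$, uniformly in $j$ and $R$,
$$
|q_j'|\le1,\qquad|q_j''|\le1,\qquad\int_0^T\la_j|q_j'|\,dt\le2 .
$$
The equation $v_j''+\rho\la_jv_j'+k_j^2v_j=0$ gives
$$
\big(I_j-q_j'v_jv_j'\big)'=-2\rho\la_jq_j(v_j')^2+(\rho\la_jq_j'-q_j'')v_jv_j' .
$$
Since $2|v_jv_j'|\le I_j$, Gronwall's inequality yields, for $t_1\le t_2$,
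\begin{equation}\label{adi}
I_j(t_2)\le CI_j(t_1),\qquad I_j(t_1)\le Ce^{4\rho\la_jT}I_j(t_2),
\end{equation}
with $C$ independent of $j$, $s_0$ and $R$.

\emph{Step 2: choice of parameters.} Let $v^\pm$ solve $L_\tau v^\pm=0$, with $V^-(0)=V^0$ and $V^+(T)=V^1$. By \eqref{act} and \eqref{adi}, $\cI(v^\pm)\le C_1/s_0$ on $[0,T]$, where $C_1$ is independent of $s_0$ and $R$. Fix $s_0$ so small that
\begin{equation}\label{room}
\beta+9C_1/s_0<(2s_0)^{-2}.
\end{equation}
Then fix $\mu$ so large that, for every $R$,
\begin{equation}\label{tail}
|(1-\Pi_\mu)V^-(T)|\le Cs_0^{-1}|(1-\Pi_\mu)V^0|<\eta/2 .
\end{equation}
Put $z^*=v^+-\Pi_\mu v^-$. Let $\chi$ increase smoothly from $0$ to $1$, with $\chi'$ supported inside the middle third. In Step 3 we find controls $f$ such that the solution of $L_\tau z=-Df''$ with zero initial data satisfies
\begin{equation}\label{goal}
\sup_{[0,T]}\big(\cI(z-\chi z^*)+\|\nabla Df\|\big)\to0\qquad\mbox{as }R\to\infty .
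\end{equation}
This suffices. Indeed $v=v^-+z$ and $\|v^-+\chi z^*\|_1^2\le9C_1/s_0$, so \eqref{room} gives \eqref{sub} for large $R$. Moreover $V(T)=V^1+(1-\Pi_\mu)V^-(T)+o(1)$, and \eqref{tail} applies.

\emph{Step 3: resonance.} The function $z^*$ involves a fixed finite set of modes and has bounded action. By linearity we may assume it involves one eigenfunction $\varphi$, with eigenvalue $\la$. On the middle third $\tau=R^2$, and for large $R$ we have there
$$
z^*=\re(c_*e^{pt})\varphi,\qquad p^2+\rho\la p+\la^2+R^2\la=0,
$$
with $\re p=-\rho\la/2$, $|p|\asymp R$ and $c_*=O(R^{-1/2})$.

For $\phi\in\ker(A-\la)$, Green's formula gives $\<Dh,\phi\>=-\la^{-1}\int_{\pa\Omega}h\,\pa_{\bf n}\phi$. By unique continuation, the normal derivative $\pa_{\bf n}\phi$ vanishes on $\Gamma$ only if $\phi=0$. We can therefore fix $h\in C_c^\infty(\Gamma)$ such that the projection of $Dh$ onto $\ker(A-\la)$ is $\varphi$. Take
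$$
f=-\re\big(c_*p^{-2}(2p+\rho\la)\chi'(t)e^{pt}\big)h .
$$
Then $\|\nabla Df\|=O(R^{-3/2})$ and $-f''=\re(e^{pt}F)h$, where
$$
F=c_*(2p+\rho\la)\chi'+O(R^{-1/2}),\qquad |F|+|F'|=O(R^{1/2}).
$$
On the middle third, in the variables $(k_jz_j,z_j')$, mode $j$ is governed by the matrix
$$M_j=\begin{pmatrix}0&k_j\\-k_j&-\rho\la_j\end{pmatrix},$$
which generates contractions. Since
$$
L_\tau(\chi z^*)=\re\big(c_*e^{pt}((2p+\rho\la)\chi'+\chi'')\big)\varphi,
$$
the component of $z-\chi z^*$ in $\ker(A-\la)$ is $O(R^{-1/2})$ in these variables. If $\la_j\ne\la$ and $R$ is large, then
$$
|\det(p-M_j)|=|\la_j-\la|\,|\rho p+\la_j+\la+R^2|\ge ck_j^2,
$$
so $|(p-M_j)^{-1}|\le C/k_j\le C/R$. One integration by parts in Duhamel's formula gives
$$|(k_jz_j,z_j')|\le CR^{-1/2}|\<Dh,\varphi_j\>|.$$
Thus $\cI(z-\chi z^*)=O(R^{-2})$ on the middle third, and by \eqref{adi} also on the last third. On the first third it is zero. This proves \eqref{goal}. $\Box$

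\medskip
\noindent{\bf Proof of Theorem \ref{null}, part B.}
Take $\tau,f,v$ from Proposition \ref{big}, and let $u=Df+v$. The deficit $e=\tau-\beta-\|\nabla u\|^2$ is continuous and positive. Given $\eta_1>0$, choose a real $a\in C_c^\infty(0,T)$ with $a^2\le\max e$ and $\int_0^T|a^2-e|\le\eta_1$. Form the layer of Section 2.2 with this $\tau$, a fixed $h$, $\Lambda=1$ and $n=6$. We apply Lemma \ref{stab} to the control $f+f[a]$ and to $\tilde v=v+w[a]$, and let $\om\to\infty$.

By \eqref{lay2}, $u[a]$ is bounded in $H^1$ and tends to zero in $L^2$, uniformly in $t$. The set $\{\nabla u(t):0\le t\le T\}$ is compact in $L^2$, so $\<\nabla u,\nabla u[a]\>\to0$ uniformly. Therefore
$$
\tilde\tau-\tau=(a^2-e)+a^2\re(\zeta e^{2i\om t})+o(1).
$$
Also $\|Aw[a]\|_{-2}=\|w[a]\|\to0$. By \eqref{lay1}, the residual is
$$
E=(a^2-e)Av+\re(\zeta e^{2i\om t})a^2Av+o(1)\qquad\mbox{in }C([0,T];X^{-2}).
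$$
Smoothing for $t>0$ gives $a^2Av\in C^1([0,T];X^{-2})$. So \eqref{res} implies $\limsup_{\om\to\infty}[E]\le C\eta_1$. Neither this constant nor the limiting bound on $\tilde\tau$ depends on $\eta_1$. By Lemma \ref{stab}B, the solution of \eqref{abs} with control $f+f[a]$ ends as close to $V(T)$ as we wish. $\Box$

\subsection{One step of the iteration}

Fix a target $Y^1\in\cE$. Our layers will add a known function $\theta$ to the tension. We therefore aim at a trajectory which arrives at $Y^1$ in the presence of this extra tension.

\begin{lem}\label{back}
There are $b_0,C>0$ and an interval $J=[T-T_*,T]$, with $0<T_*<T$, such that the following holds. For each $\theta\in C(J)$ with $|\theta|\le1$, the problem
$$
L_{\hat\tau}\hat v=0,\qquad\hat\tau=\beta+\|\hat v\|_1^2+\theta,\qquad\hat V(T)=Y^1,
$$
has a solution on $J$. If $y$ denotes the solution for $\theta=0$, then
\begin{equation}\label{ref}
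|e^{b_0A}\hat V(t)|\le C,\qquad|e^{b_0A}(\hat V(t)-Y(t))|\le C\sup_{[t,T]}|\theta| .
\end{equation}
\end{lem}

\noindent Proof: Choose $b_0$ with $Y^1\in e^{-2b_0A}\cH$, and put $|V|_t=|e^{(2b_0-\rho(T-t))A}V|$. For continuous $\tau$, solve $L_\tau v_\tau=0$ backwards from $Y^1$, mode by mode. If $\int_t^T|\tau_i|\le1$ for $i=1,2$, then \eqref{bwd} and Duhamel's formula give
$$
|V_{\tau_1}(t)|_t\le C_0,\qquad|V_{\tau_1}(t)-V_{\tau_2}(t)|_t\le C_0\int_t^T|\tau_1-\tau_2| .
$$
Take $T_*\le b_0/\rho$ small. For every $t\in J$, the map $\tau\mapsto\beta+\|v_\tau\|_1^2+\theta$ is then a $\frac12$-contraction of the ball of radius $|\beta|+C_0^2+1$ in $C([t,T])$. Its fixed point is Lipschitz in $\theta$, and \eqref{ref} follows. $\Box$

\medskip
Differentiating the equation repeatedly shows that $y\in C^\infty(J;X^p)$ for every $p$. Put
$$
\tau_0=\beta+\|y\|_1^2,\qquad\gamma(w)=2\<Ay,w\>,\qquad\cL w=L_{\tau_0}w+\gamma(w)Ay .
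$$
Thus $\cL$ is the linearization at $y$, and Lemma \ref{wkb} applies to it. We consider two cases.

\medskip
\noindent{\bf Case 1:} $N\ge1$ and $Y^1=0$. Then $\hat v=y=0$ and $\tau_0=\beta$. We set $\nu=3$.

\noindent{\bf Case 2:} $N\ge2$ and $Y^1\in\cE$ is arbitrary. We set $\nu=4$.

\medskip
Fix an integer $l\ge5$, and let $\alpha=1/(30l^2)$. For small $\ep>0$ define
\begin{equation}\label{par}
T_\ep=|\log\ep|^{-1/4},\quad\mu=|\log\ep|^{3/2},\quad\si=\ep^{-\alpha},\quad\om=\si^{24},\quad\delta=(\ep\si^2)^{1/\nu},\quad d=\ep\delta^{-2}.
\end{equation}
Note that $\om^{-1/8}=\si^{-3}$ and $\delta\le\si^{-10}$. In Lemma \ref{wkb} we fix $n$, depending only on $l$, with $\si^{2-n/2}\le\ep^2$.

From now on, $x\lesssim x'$ and $x=O(x')$ mean that $|x|\le C_\eta\ep^{-\eta}x'$ for every $\eta>0$, uniformly in time. Sizes are understood up to the same factors, and $O(\ep^\infty)$ means $O(\ep^k)$ for every $k$. Constants may depend on $l$ and $Y^1$, but not on $\ep$, the initial state, or the position of the interval $I$ below. In residuals, remainders are measured in $X^{-2}$. By \eqref{par},
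\begin{equation}\label{small}
T_\ep^{-1}\lesssim1,\qquad e^{C\sqrt\mu}\lesssim1,\qquad e^{-c\mu T_\ep}=O(\ep^\infty).
\end{equation}

Fix a compact set $\Gamma_0\subset\Gamma$ with nonempty relative interior. In Case 1, let $h$ be a fixed smooth function supported in $\Gamma_0$, with $\|h\|_{L^2(\pa\Omega)}=1$. In Case 2 we let $h$ depend on $\ep$, and require in addition that
\begin{equation}\label{h}
\Pi_\mu Dh=0,\qquad\|h\|_{C^k}\lesssim1\ \mbox{ for all }k .
\end{equation}
To obtain this, let $n_\mu\le C\mu^{N/2}$ be the rank of $\Pi_\mu$. In a coordinate patch inside $\Gamma_0$, place $n_\mu+1$ rescaled bump functions with disjoint supports of diameter comparable to $(n_\mu+1)^{-1/(N-1)}$. Some normalized linear combination satisfies $\Pi_\mu Dh=0$, and its $C^k$ norms are bounded by powers of $\mu$. This is the only place where $N\ge2$ is used.

Let $I\subset J$ be an interval of length $T_\ep$, and translate time so that $I=[0,T_\ep]$. Choose $\chi\in C_c^\infty(0,3T_\ep/4)$ of size $1$ and rate $\si$, with $0\le\chi\le1$ and $\chi=1$ on $[1/\si,T_\ep/2]$. We form the layers of Section 2.2 with $\tau=\tau_0$ and the above $h$ and $\om$. Define
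\begin{equation}\label{a}
a=\delta\chi(t)\sqrt{2+\cos\si t},\qquad\theta_I=\|\nabla u[a]\|^2 .
\end{equation}
By \eqref{lay2} and \eqref{m}, for small $\ep$,
\begin{equation}\label{theta}
\theta_I=a^2m+O(\delta^2\si^{-3}),\qquad0\le\theta_I\le7\delta^2\le1 .
\end{equation}
It is important that $\theta_I$ depends neither on $\hat v$ nor on the state to be controlled.

\begin{prop}\label{step}
In either case there is $\ep(l)>0$ such that, for $\ep\le\ep(l)$, both \eqref{theta} and the following statement hold. Let $\theta\in C(J)$ satisfy $|\theta|\le1$, $\theta=\theta_I$ on $I$, and $|\theta|\le7\delta^2$ to the right of $I$. Let $\hat v$ be given by Lemma \ref{back}. If $|V(0)-\hat V(0)|\le\ep$, then there is $f\in\cU(I)$, supported in $\Gamma_0\times I$, such that the solution of \eqref{abs} satisfies
$$
|V(T_\ep)-\hat V(T_\ep)|\le\ep^{1+\alpha/9},\qquad\|f\|_{C^l}\le\ep^{1/\nu-1/l}.
$$
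\end{prop}

\noindent Proof: We begin with the linear problem in which a bending moment $g$ is available as a second control. Proposition \ref{two} in Section 2.6 provides $f_0,g\in\cU(T_\ep/8,T_\ep/2)$, supported over $\Gamma_0$, and a function $w_0$ with initial state $V(0)-\hat V(0)$, such that
\begin{gather}
L_{\tau_0}w_0+Df_0''=-ADg+O(\ep^\infty),\qquad w_0=0\ \mbox{ for }t\ge T_\ep/2,\label{two1}\\
\|f_0\|_{C^k}+\|g\|_{C^k}+\|\pa_t^kw_0\|_{1-2k}\lesssim\ep\qquad\mbox{for all }k\ge0.\label{two2}
\end{gather}

Our control will be $f=f_0+f_1+f_2$, and we write $u_j=Df_j+w_j$ for $j=0,1,2$. The term $f_1$ creates the tension $\theta$. The term
$$
f_2=-2\delta^{-2}g\cos\si t
$$
oscillates in phase with this tension. Let $w_2$ be given by Lemma \ref{wkb}B for $f_2$ and the operator $\cL$, with frequency $\si$, size $d$ and rate $1$. Then $\cL w_2+Df_2''=O(\ep^2)$, and
\begin{equation}\label{w2}
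\|w_2-2\delta^{-2}\cos(\si t)Dg\|\lesssim d\si^{-1/8},\qquad\|w_2\|\lesssim d,\qquad\|\nabla u_2\|\lesssim d\si^{1/2}.
\end{equation}
Since $\chi=1$ on the support of $g$, \eqref{theta} and \eqref{w2} give
$$
\theta Aw_2=(1+4\cos\si t+\cos2\si t)\,m(t)\,ADg+O(\ep\si^{-1/8}).
$$
The scalar factor is $1$ plus a fixed number of exponentials, with bounded coefficients and frequencies of modulus at least $\si$. By \eqref{res} and \eqref{two2},
\begin{equation}\label{key}
[\theta Aw_2-ADg]\lesssim\ep\si^{-1/8}.
\end{equation}
In this sense the product of the tension and $f_2$ supplies the missing control.

In each case we now construct $f_1$ and an approximate solution $\tilde v$, with bounded tension and residual $E$, such that
\begin{equation}\label{aim}
\tilde V(0)=V(0),\qquad|\tilde V(T_\ep)-\hat V(T_\ep)|=O(\ep^\infty),\qquad[E]\lesssim\ep\si^{-1/8},\qquad\|f_1\|_{C^l}\lesssim\delta\om^l .
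\end{equation}
The first estimate of the proposition then follows from Lemma \ref{stab}B. The second follows from $\|f\|_{C^l}\lesssim\delta\om^l\le\ep^{1/\nu}\si^{24l+1}$, because $(24l+1)\alpha<1/l$.

\medskip
\noindent{\bf Case 1.} Here $d=\delta\si^{-2}$. Take $f_1=f[a]$, $w_1=w[a]$ and $\tilde v=w_0+w_1+w_2$. Since $\|\nabla u_0\|+\|\nabla u_2\|\lesssim\delta\si^{-3/2}$, we have
$$\tilde\tau-\beta=\theta+O(\delta^2\si^{-3/2}).$$
By \eqref{lay2} and \eqref{two2}, $\|w_0+w_1\|\lesssim\delta\si^{-3}=d/\si$. Therefore
$$
E=(\tilde\tau-\beta)A\tilde v-ADg+O(\ep^2)=\theta Aw_2-ADg+O(\ep/\si),
$$
and \eqref{aim} follows from \eqref{key}.

\medskip
\noindent{\bf Case 2.} Here $\ep=\delta^4\si^{-2}$ and $d=\delta^2\si^{-2}$. Every error in the tension now acts on $\hat v$, which is not small, so some corrections are needed. Put
$$r=\hat v-y,\qquad s=\|\hat v\|_1^2-\|y\|_1^2,\qquad\mbox{so that }\ \hat\tau=\tau_0+s+\theta.$$
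By \eqref{ref}, on $I$ and for every $p$,
\begin{equation}\label{rs}
\|r\|_p+\|r'\|_p+|s|+|s'|\lesssim\delta^2 .
\end{equation}

First we adjust the amplitude of the layer so as to cancel $\gamma(w_0)$. Set
$$
a_*=\chi\sqrt{\delta^2(2+\cos\si t)-\gamma(w_0)},\qquad f_1=f[a_*],\qquad w_1=w[a_*].
$$
By \eqref{two2}, $\gamma(w_0)$ and all its derivatives are $O(\ep)$. So $a_*$ has size $\delta$ and $a_*-a$ has size $\ep/\delta$, both with rate $\si$. From \eqref{lay2} we get $\|w_1\|\lesssim\delta\si^{-3}$, $\|\nabla u_1\|\lesssim\delta$, and
\begin{equation}\label{adj}
\|\nabla u_1\|^2-\theta=\<\nabla u[a_*-a],\nabla u[a_*+a]\>=-\chi^2m\,\gamma(w_0)+O(\ep\si^{-3}).
\end{equation}

Next let $e_0=2\<\nabla u_1,\nabla u_2\>$. By Lemma \ref{wkb}B and the normalization of the layer, $u_1=\re(e^{i\om t}U)$, where $\nabla U$ has size $\delta$ and rate $\si$. Also $\nabla u_2$ has size $d\si^{1/2}\le\delta^2$ and rate $\si$. Hence $e_0Ay=\re(e^{i\om t}F)$, with $F$ of size $\delta^3$ and rate $\si$. Lemma \ref{wkb}A gives a real $w_3$, compactly supported in time, with
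$$
\cL w_3=-e_0Ay+O(\ep^2).
$$
Finally, let $w_4$ solve
$$
L_{\tau_0}w_4=-(s+\theta+\gamma(w_2))Aw_1,\qquad W_4(0)=0 .
$$
By Lemma \ref{wkb}A and the second bound in \eqref{res},
\begin{equation}\label{w34}
\|w_3\|_1+|W_4|\lesssim\delta^3\si^{-3}.
\end{equation}
By \eqref{h}, $\Pi_\mu w_1=\Pi_\mu w_4=0$. The source for $w_4$ vanishes for $t\ge3T_\ep/4$, so $|W_4(T_\ep)|=O(\ep^\infty)$ by \eqref{fwd} and \eqref{small}. Moreover, \eqref{ref} gives $\<A\hat v,w_1+w_4\>=O(\ep^\infty)$.

Put $w=w_0+\dots+w_4$ and $\tilde v=\hat v+w$. In \eqref{aim}, only the bound on $[E]$ remains to be checked. The error in the tension is
$$
e:=\tilde\tau-\hat\tau=2\<A\hat v,w\>+\|\nabla(Df+w)\|^2-\theta .
$$
Since $\delta^4\si^{-3}=\ep/\si$, the bounds \eqref{two2}, \eqref{w2}, \eqref{rs} and \eqref{w34} give
\begin{align*}
\|\nabla(Df+w)\|^2&=\|\nabla u_1\|^2+e_0+O(\ep/\si),\\
2\<A\hat v,w\>&=\gamma(w_0+w_2+w_3)+2\<Ar,w_2\>+O(\ep/\si).
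\end{align*}
Combining these with \eqref{adj},
\begin{equation}\label{e}
e=\gamma(w_2+w_3)+e_0+(1-\chi^2m)\gamma(w_0)+2\<Ar,w_2\>+O(\ep/\si).
\end{equation}
In particular $|e|\lesssim d$ and $|e-\gamma(w_2)|\lesssim\delta^3$.

Because $L_{\hat\tau}\hat v=0$, the residual is
$$
E=eAy+eAr+(s+\theta+e)Aw+L_{\tau_0}w+Df''.
$$
Adding the equations for $w_0,\dots,w_4$, we find
$$
L_{\tau_0}w+Df''=-ADg-\big(\gamma(w_2+w_3)+e_0\big)Ay-(s+\theta+\gamma(w_2))Aw_1+O(\ep^2).
$$
Each of the terms
$$
(e-\gamma(w_2))A(r+w_1),\qquad eAw_2,\qquad(s+\theta+e)A(w_0+w_3+w_4)
$$
is $O(\ep/\si)$. Using \eqref{e} in the term $eAy$, we are left with
\begin{align*}
E={}&(\theta Aw_2-ADg)+(1-\chi^2m)\gamma(w_0)Ay\\
&+\big\{2\<Ar,w_2\>Ay+\gamma(w_2)Ar+sAw_2\big\}+O(\ep/\si).
\end{align*}

The first term is estimated by \eqref{key}. In the second, write $1-\chi^2m=(1-m)+(1-\chi^2)m$. The factor $1-m$ oscillates at frequency $2\om$, so by \eqref{res} it contributes $O(\ep\om^{-1/2})$ to $[E]$. The function $(1-\chi^2)\gamma(w_0)$ is supported in $[0,1/\si]$, so it contributes $O(\ep/\si)$.

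The expression in braces is a linear operator from $X^0$ to $X^{-2}$ applied to $w_2$. By \eqref{rs}, this operator and its time derivative have norm $O(\delta^2)$. By \eqref{w2}, replacing $w_2$ with $2\delta^{-2}\cos(\si t)Dg$ makes an error $O(\ep\si^{-1/8})$. What remains contributes $O(\ep\si^{-1/2})$, by the third bound in \eqref{res}. This proves \eqref{aim}. $\Box$

\subsection{Proofs of the theorems}

{\bf Proof of Theorem \ref{null}, parts A and C, and of Theorem \ref{reach}.}
We use Case 1 for Theorem \ref{null} and Case 2 for Theorem \ref{reach}. Write $\alpha_l=1/(30l^2)$. After decreasing the thresholds of Proposition \ref{step}, we may assume that $\ep(l)$ decreases to zero and that
\begin{equation}\label{sum}
\sum_{j\ge0}\big((1+\alpha_l/9)^j|\log\ep(l)|\big)^{-1/4}\le2^{-l}.
\end{equation}
Given $0<\ep_0\le\ep(5)$, define recursively
$$
l_k=\max\{l\ge5:\ \ep_k\le\ep(l)\},\qquad\ep_{k+1}=\ep_k^{1+\alpha_{l_k}/9}.
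$$
Then $\ep_k$ decreases to zero, and $l_k$ is nondecreasing and tends to infinity. The corresponding numbers $\delta_k$ in \eqref{par} decrease to zero. By \eqref{sum}, the steps with $l_k=l$ take total time at most $2^{-l}$. So $\sum_kT_{\ep_k}\le2^{1-l_0}$, and $l_0\to\infty$ as $\ep_0\to0$.

For small $\ep_0$ we can thus place consecutive intervals $I_k=[t_k,t_{k+1}]\subset J$ of lengths $T_{\ep_k}$, with $t_k\to T$. Put $\theta=\theta_{I_k}$ on $I_k$ and $\theta=0$ elsewhere. By \eqref{theta}, $\theta$ is continuous and $0\le\theta\le7\delta_k^2\le1$ on $[t_k,T]$. Let $\hat v$ be given by Lemma \ref{back}.

Suppose that $|V(t_0)-\hat V(t_0)|\le\ep_0$. Applying Proposition \ref{step} on each $I_k$ in turn, we obtain a control with
$$
|V(t_k)-\hat V(t_k)|\le\ep_k,\qquad\|f\|_{C^{l_k}(\pa\Omega\times I_k)}\le\ep_k^{1/\nu-1/l_k}\le\ep_k^{1/20}.
$$
Every derivative of $f$ tends to zero as $t\to T$, so the extension of $f$ by zero is $C^\infty$. By Proposition \ref{wp}, applied on a larger interval, the solution is continuous up to $T$. Hence $V(T)=\hat V(T)=Y^1$.

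For arbitrary $V^0$, the condition at time $t_0>0$ can be achieved by Theorem \ref{null}B. The resulting control is smooth, but its support may reach $t=T$. To obtain $f\in\cU(0,T)$, fix $T'<T$ in $J$, apply the construction with final time $T'$ and target $Y(T')\in\cE$, and take $f=0$ afterwards. This proves Theorem \ref{null}A. It also shows that every point of $\cE$ is reachable when $N\ge2$. The opposite inclusion in Theorem \ref{reach} is part of Proposition \ref{wp}.

For part C, take $\ep_0=|V^0|$ in Case 1 and translate the intervals so that $t_0=0$. For small $\ep_0$, the state reaches zero before time $T$, and $\|f\|_{C^{l_0}}\le\ep_0^{1/3-1/l_0}$ with $l_0\ge\max(l,1/\eta)$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{null}, part D.}
Write $r=k/j$ with positive integers $j<k$. Here $Df=xf/\pi=f\sum x_n\varphi_n$, and every $x_n$ is nonzero. For $n\in\{j,k\}$ we have
$$p^2+\rho n^2p+n^4=(p+jk)\Big(p+\frac{n^4}{jk}\Big).$$
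So $\xi_n=x_n^{-1}\big(v_n'+n^4v_n/(jk)\big)$ satisfies $\xi_n'+jk\,\xi_n=-f''-\tau n^2v_n/x_n$. The control cancels in $\Xi=\xi_j-\xi_k$, and
$$
|\Xi'+jk\,\Xi|\le C\tau\|v\|_1 .
$$
Choose a state $V^*$ at which $\Xi\ne0$, and let $f$ be a null control for $\ep V^*$. We may assume $\|f\|_{C^2}$ is small. Then Gronwall's inequality gives $\|v\|_1+\sqrt\tau\le C(\ep+\|f\|_{C^2})$. Since $\Xi(T)=0$, we obtain $\ep\le C(\ep+\|f\|_{C^2})^3$, which proves the claim. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lin}.}
Repeat Case 1 of Proposition \ref{step} with $f_1=0$, $w_1=0$ and the prescribed load $\theta_I=a^2$. Estimate \eqref{key} holds by the same computation, with $m=1$. The residual of $w_0+w_2$ in the linear equation is $\theta Aw_2-ADg+O(\delta^2\ep)$, and Lemma \ref{stab}B holds for that equation with the same proof. So the conclusion of Proposition \ref{step} is unchanged.

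In addition, $\|\theta_I\|_{C^l}\le C\delta^2\si^l\le\ep^{1/3-1/l}$ for small $\ep$. Run the iteration above, with $\ep_0$ small, inside a compact subinterval of $(0,T)$. It gives a nonnegative $\theta\in C_c^\infty(0,T)$, as small as required and independent of the data, for which all sufficiently small states can be steered to zero. By linearity, so can all states. $\Box$

\subsection{The linear plate with two boundary controls}

It remains to justify \eqref{two1} and \eqref{two2}. We use the following spectral inequality, see \cite{LR}, \cite{LZ}, \cite{JL}. Let $G$ be a smooth, bounded, connected domain, let $\Pi_\mu$ denote its Dirichlet spectral projections, and let $\mathcal O\subset G$ be nonempty and open. Then there is $C$ such that, for all $\mu>0$ and $\phi\in L^2(G)$,
\begin{equation}\label{LR}
\|\Pi_\mu\phi\|_{L^2(G)}\le Ce^{C\sqrt\mu}\|\Pi_\mu\phi\|_{L^2(\mathcal O)} .
\end{equation}
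We combine it with the classical device of enlarging the domain. The notation is that of Section 2.4.

\begin{prop}\label{two}
Let $|W^0|\le\ep$. There exist $f_0,g\in\cU(T_\ep/8,T_\ep/2)$, supported over $\Gamma_0$, and a function $w_0$ with $W_0\in C(I;\cH)$ and $W_0(0)=W^0$, such that \eqref{two1} and \eqref{two2} hold.
\end{prop}

\noindent Proof: We first describe an interior control on a domain $G$ as above. Let $0\le\vartheta\in C_c^\infty(G)$ be nonzero. By \eqref{LR} and \eqref{small}, the operator $\Pi_\mu\vartheta\Pi_\mu$ is invertible on the range of $\Pi_\mu$, with inverse of norm $O(1)$. Let $I'\subset I$ be an open interval of length $T_\ep/8$. Let $z^0$ solve $L_{\tau_0}z^0=0$ on $G\times I'$, with state $O(\ep)$. Let $\psi$ pass smoothly from $1$ to $0$ inside $I'$, with all derivatives $O(1)$, and put
$$
F=\vartheta\,(\Pi_\mu\vartheta\Pi_\mu)^{-1}L_{\tau_0}(\psi\Pi_\mu z^0).
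$$
Then $F\in C_c^\infty(G\times I')$, and all its $C^k$ norms are $O(\ep)$, since derivatives cost only powers of $\mu$ and $1/T_\ep$. The solution with source $F$ and the same initial state as $z^0$ has low frequency part $\psi\Pi_\mu z^0$, which vanishes after $I'$. By \eqref{fwd} and \eqref{small}, once a further time $T_\ep/16$ has passed, this solution is $O(\ep^\infty)$ in every $C^k$ norm.

Apply this first with $G=\Omega$ and $I'=(T_\ep/8,T_\ep/4)$. We obtain a source $F$ and a solution of $L_{\tau_0}z=F$ with initial state $W^0$. The equation gives $\|\pa_t^kz\|_{1-2k}\lesssim\ep$ for all $k$.

Next, push the boundary outwards within $\Gamma_0$. This produces a fixed smooth, bounded, connected domain $\tilde\Omega\supset\Omega$, with $\tilde\Omega\setminus\overline\Omega\ne\emptyset$ and $\pa\Omega\setminus\Gamma_0\subset\pa\tilde\Omega$. On $\tilde\Omega$, solve
$$L_{\tau_0}\tilde z=-F+\tilde F$$
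with zero initial data. Here $\tilde F$ is the interior control described above, for $I'=(T_\ep/4,3T_\ep/8)$ and $\vartheta$ supported in $\tilde\Omega\setminus\overline\Omega$. Both sources are smooth and compactly supported. Hence $\tilde z$ is smooth up to the boundary, all its $C^k$ norms are $O(\ep)$, and $\tilde z=\Delta\tilde z=0$ on $\pa\tilde\Omega$. For $t\ge7T_\ep/16$, both $z$ and $\tilde z$ are $O(\ep^\infty)$ in every $C^k$ norm.

Let $\psi_1$ pass from $1$ to $0$ inside $(7T_\ep/16,T_\ep/2)$, with all derivatives $O(1)$, and set
$$
f_0=\psi_1\tilde z|_{\pa\Omega},\qquad g=\psi_1\Delta\tilde z|_{\pa\Omega},\qquad w_0=\psi_1(z+\tilde z|_\Omega)-Df_0 .
$$
The support conditions and \eqref{two2} follow from the above. If $u$ is smooth on $\overline\Omega$, with $u=f_0$ and $\Delta u=g$ on $\pa\Omega$, then $-\Delta u=A(u-Df_0)$ and $\Delta^2u=-A(\Delta u-Dg)$. Therefore
$$
u_{tt}+\Delta^2u-\rho\Delta u_t-\tau_0\Delta u=L_{\tau_0}(u-Df_0)+Df_0''+ADg .
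$$
For $u=\psi_1\tilde z|_\Omega$ the left side is $-F+O(\ep^\infty)$. Adding $L_{\tau_0}(\psi_1z)=F+O(\ep^\infty)$ gives \eqref{two1}. $\Box$

\section{Conclusions}

The resonances and minimal times of the linear overdamped beam disappear when stretching is included in the model. On any smooth, bounded, connected domain, and for any positive structural damping, one smooth displacement control on an arbitrary open part of the boundary brings a hinged Berger plate or extensible beam to rest, from any state and in any time. For $N\ge2$, the set reachable by smooth, compactly supported controls is exactly $\cE$.

Several questions remain open. We do not know whether Theorem \ref{reach} holds for $N=1$, where a layer satisfying \eqref{h} does not exist; for beams we reach nonzero targets only approximately. We have not estimated the cost of the control for large data or as $T\to0$. Finally, the proofs use that the tension term is diagonal in the eigenfunctions of the hinged plate, so clamped edges would need further ideas.

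\end{document}
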